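# A short proof of the central limit theorem for MCMC-improved particle smoothers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle approximation of a smoothing distribution can be improved by running an independent Markov chain from each of its $N$ paths. Dubarry and Douc (2011) showed that, after a number of iterations of order $\ln N$, the resulting estimator satisfies the same central limit theorem as an exact i.i.d. sample. We give an elementary proof of their theorem by comparing the characteristic functions of the two estimators. The proof needs no bias decomposition, no conditional variances, no Lindeberg condition and no limit theorem for triangular arrays. It keeps the same number of iterations and works under weaker moment assumptions.

## 1. Introduction

In a *hidden Markov model*, one observes a sequence $\{Y_t\}_{t\ge0}$ of noisy measurements of a Markov chain $\{X_t\}_{t\geq 0}$ with state space $(\mathbb X,\mathcal X)$. Write $\chi$ and $m$ for the initial and transition densities of the chain, and $g(x,\cdot)$ for the density of $Y_t$ given $X_t=x$. Once $y_0,\dots,y_T$ have been recorded, the hidden path follows the *joint smoothing distribution* $\Pi$ on $\mathsf E=\mathbb X^{T+1}$, whose density is proportional to
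$$
\chi(x_0)\,g(x_0,y_0)\prod_{t=1}^T m(x_{t-1},x_t)\,g(x_t,y_t).
$$

Sequential Monte Carlo (SMC) methods approximate $\Pi$ by $N$ weighted paths. The simplest such smoother, that of Kitagawa (1996), produces paths which share very few ancestors. Gilks and Berzuini (2001) restore diversity by inserting Markov chain Monte Carlo (MCMC) moves between the SMC steps. In the *Metropolis-Hastings Improved Particle Smoother* (MH-IPS) of Dubarry and Douc (2011), the SMC algorithm is run once and each resampled path then starts its own Markov chain. Their main result (Theorem 1 of that paper) concerns chains which are geometrically ergodic with rate $\beta$. It states that, after $k_N$ iterations with $\sqrt N\beta^{k_N}\to0$, the average of a function $h$ over the final states is asymptotically normal with variance $\mathrm{Var}_\Pi(h)$.

The only proof of this result that we know of is the original one, which follows the usual pattern of SMC theory (see Chopin, 2004, or Douc and Moulines, 2008). The error is split into a conditional bias and a centered sum. The bias is shown to vanish, and the centered sum is handled by a central limit theorem (CLT) for dependent triangular arrays (Douc and Moulines, 2008, Theorem A3), after checking convergence of the conditional variances and a conditional Lindeberg condition. For a related problem, Marion et al. (2023) obtain finite sample bounds by coupling the particles with an exact i.i.d. sample. They require all $N$ particles to couple, and the corresponding union bound would here call for $N\beta^{k_N}\to0$, that is, twice as many iterations.

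We also compare with an i.i.d. sample, but only through characteristic functions. The key observation is that the ergodicity assumption can be applied directly to $\mathrm e^{\mathrm iuh/\sqrt N}-1$, a function of size $N^{-1/2}$. Replacing one particle by an exact draw then costs $N^{-1/2}\beta^{k_N}$, and replacing all of them costs $\sqrt N\beta^{k_N}$, which is exactly the quantity assumed to vanish. The tools themselves are classical. Conditional characteristic functions are used for SMC by Chopin (2004), the inequality between products is the one in the textbook proof of the CLT (Billingsley, 1995, Section 27), and weighted bounds on $\mathrm e^{\mathrm iuh}-1$ are familiar from the Fourier analysis of a single chain (see for example Hervé, 2008).

Section 2 describes the particle system. Section 3 states the CLT and a companion result on variance estimation. Section 4 shows on an example that the condition on $k_N$ is sharp. The Appendix contains the proofs.

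## 2. Independent MCMC moves of a particle population

Let $Q$ be a Markov kernel on $\mathsf E$ with invariant distribution $\Pi$. We write $\Pi f=\int f\,\mathrm d\Pi$ and $Q^kf(x)=\int Q^k(x,\mathrm dx')f(x')$. All functions are measurable.

For each $N$, let $(\xi^{j,N})_{j=1}^N$ be random elements of $\mathsf E$ with an arbitrary joint law. Conditionally on them, run $N$ independent Markov chains $(\xi^{j,N}[k],\,k\ge0)$ with kernel $Q$ and $\xi^{j,N}[0]=\xi^{j,N}$. The only property of this construction that we use is that, for every bounded $\varphi:\mathsf E\to\mathbb C$,
$$
\mathbb E\left[\prod_{j=1}^N\varphi\big(\xi^{j,N}[k]\big)\right]=\mathbb E\left[\prod_{j=1}^N Q^k\varphi\big(\xi^{j,N}\big)\right]. \tag{1}
$$
In MH-IPS, the $\xi^{j,N}$ are obtained by multinomial resampling of the SMC output, and $Q$ is one backward Metropolis-within-Gibbs sweep along the path. Neither choice matters below.

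## 3. Properties of the moved population

### 3.1. Central limit theorem

Given $V:\mathsf E\to[1,\infty)$, set $\|f\|_V=\sup_x|f(x)|/V(x)$ and let $\mathcal C_V$ be the space of real functions $f$ with $\|f\|_V<\infty$. We work under the following assumption.

**(A1)** There are a function $V:\mathsf E\to[1,\infty)$ and constants $\beta\in(0,1)$, $C<\infty$ such that

- (i) $\Pi V<\infty$, and $Q^kV(x)<\infty$ for all $x\in\mathsf E$ and $k\in\mathbb N$;
- (ii) $|Q^kf(x)-\Pi f|\le C\|f\|_V\,\beta^kV(x)$ for all $f\in\mathcal C_V$, $x\in\mathsf E$ and $k\in\mathbb N$;
- (iii) the sequence $\bar V_N=N^{-1}\sum_{j=1}^NV(\xi^{j,N})$ is bounded in probability.

Assumption (A2) of Dubarry and Douc (2011) implies (A1) with $C=1$. Item (i) is the same. Their item (ii) is printed without the factor $\|f\|_V$, and applying it to $f/\|f\|_V$ gives ours, which is the usual form of $V$-geometric ergodicity. Their item (iii) has $V^2$ in place of $V$, and is stronger since $V\ge1$.

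**Theorem 1.** *Suppose that (A1) holds and that the nonnegative integers $k_N$ satisfy*
$$
k_N+\frac{\ln N}{2\ln\beta}\longrightarrow\infty,\qquad\text{or equivalently}\qquad \sqrt N\,\beta^{k_N}\longrightarrow0. \tag{2}
$$
*Then, for every $h\in\mathcal C_V$ with $\Pi h^2<\infty$, and in particular for every real $h$ with $h^2\in\mathcal C_V$,*
$$
S_N:=N^{-1/2}\sum_{j=1}^N\Big[h\big(\xi^{j,N}[k_N]\big)-\Pi h\Big]\xrightarrow{\ \mathcal D\ }\mathcal N\big(0,\mathrm{Var}_\Pi(h)\big).
$$

*Proof.* See Appendix A. $\square$

The two forms of (2) are equivalent because $\beta^{\ln N/(2\ln\beta)}=\sqrt N$. The case $h^2\in\mathcal C_V$ is indeed covered, since then $|h|\le\|h^2\|_V^{1/2}V$ and $\Pi h^2\le\|h^2\|_V\,\Pi V<\infty$. Theorem 1 therefore contains the theorem of Dubarry and Douc (2011) in full. Their conditions on $V^2$ and $h^2$ serve to control conditional second moments of the moved particles. In our proof, the only second moment is taken under $\Pi$.

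### 3.2. Variance estimation

Dubarry and Douc (2011) point out that the limiting variance can be estimated from a single run. The argument used for Theorem 1, with $N$ in place of $\sqrt N$, also justifies this. Write $\widehat\Pi_Nf=N^{-1}\sum_{j=1}^Nf(\xi^{j,N}[k_N])$.

**Proposition 1.** *Suppose that (A1) holds and that $k_N\to\infty$. Then $\widehat\Pi_Nf\to\Pi f$ in probability for every $f\in\mathcal C_V$.*

*Proof.* See Appendix B. $\square$

If $h^2\in\mathcal C_V$, it follows that $\hat\sigma_N^2=\widehat\Pi_Nh^2-(\widehat\Pi_Nh)^2$ converges in probability to $\mathrm{Var}_\Pi(h)$. When this variance is positive and (2) holds, Theorem 1 and Slutsky's lemma show that the interval $\widehat\Pi_Nh\pm z\,\hat\sigma_N/\sqrt N$ has asymptotic coverage $1-\alpha$ for $\Pi h$, where $z$ is the standard normal quantile of order $1-\alpha/2$.

## 4. An example

Condition (2) cannot be relaxed under (A1). Take $\mathsf E=\{-1,1\}$, let $\Pi$ be uniform, let $Q(x,\cdot)=\beta\delta_x+(1-\beta)\Pi$, and start every particle at $1$. Since
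$$
|Q^kf(x)-\Pi f|=\beta^k\,|f(1)-f(-1)|/2,
$$
(A1) holds with $V\equiv1$ and $C=1$. For $h(x)=x$, the variable $S_N$ has mean $m_N=\sqrt N\beta^{k_N}$ and variance at most $1$.

Suppose that $S_N$ converges in distribution to $\mathcal N(0,1)$. Chebyshev's inequality gives $\mathbb P(|S_N-m_N|\le2)\ge3/4$, so tightness forces $(m_N)$ to be bounded. Then $(S_N)$ is bounded in $L^2$, hence uniformly integrable, and $m_N\to0$. In this example, the conclusion of Theorem 1 thus holds if and only if (2) does.

## 5. Conclusion

The CLT for MH-IPS reduces to the i.i.d. case through one inequality between characteristic functions, namely (5) below. The starting population enters this inequality only through $\bar V_N$, which explains why the dependence created by the SMC stage leaves no trace in the limit. The number of iterations enters only through $\sqrt N\beta^{k_N}$, which explains the logarithmic threshold.

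## Appendix

### A. Proof of Theorem 1

By Lévy's continuity theorem (Billingsley, 1995, Theorem 26.3), real random variables $Z_N$ converge in distribution to $Z$ if and only if $\mathbb E[\mathrm e^{\mathrm iuZ_N}]\to\mathbb E[\mathrm e^{\mathrm iuZ}]$ for every $u\in\mathbb R$. Since $\mathcal C_V$ contains the constants, we may assume that $\Pi h=0$. Fix $u\in\mathbb R$ and set
$$
\varphi_N=\exp\big(\mathrm iuh/\sqrt N\big).
$$
For $N$ exact independent draws from $\Pi$, the characteristic function of the normalized sum is $(\Pi\varphi_N)^N$, and
$$
(\Pi\varphi_N)^N\longrightarrow\exp\big(-u^2\,\Pi h^2/2\big). \tag{3}
$$
This is the i.i.d. CLT. (Directly, $N(\Pi\varphi_N-1)=\Pi\big[N(\varphi_N-1-\mathrm iuh/\sqrt N)\big]\to-u^2\,\Pi h^2/2$, the integrand being dominated by $u^2h^2/2$.)

Since $|\mathrm e^{\mathrm is}-1|\le|s|$ for real $s$, we have $|\varphi_N-1|\le N^{-1/2}|u|\,\|h\|_VV$. Applying (A1)-(ii) to the real and imaginary parts of $\varphi_N-1$ gives, with $c=2C|u|\,\|h\|_V$,
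$$
\big|Q^k\varphi_N(x)-\Pi\varphi_N\big|=\big|Q^k(\varphi_N-1)(x)-\Pi(\varphi_N-1)\big|\le c\,N^{-1/2}\beta^kV(x). \tag{4}
$$

For complex numbers $a_1,\dots,a_N,b$ of modulus at most one, changing one factor at a time shows that $|\prod_ja_j-b^N|\le\sum_j|a_j-b|$, and the left-hand side is also at most $2$. Hence, by (1) and (4),
$$
\Big|\mathbb E\big[\mathrm e^{\mathrm iuS_N}\big]-(\Pi\varphi_N)^N\Big|
\le\mathbb E\left|\prod_{j=1}^NQ^{k_N}\varphi_N(\xi^{j,N})-(\Pi\varphi_N)^N\right|
\le\mathbb E\Big[2\wedge\big(c\sqrt N\beta^{k_N}\,\bar V_N\big)\Big]. \tag{5}
$$
The variable in the last expectation is bounded by $2$, and it tends to $0$ in probability by (2) and (A1)-(iii). Its expectation therefore tends to $0$. Together with (3), this gives $\mathbb E[\mathrm e^{\mathrm iuS_N}]\to\exp(-u^2\,\mathrm{Var}_\Pi(h)/2)$, as required. $\square$

### B. Proof of Proposition 1

Fix $u\in\mathbb R$, and now set $\varphi_N=\exp(\mathrm iuf/N)$ and $c=2C|u|\,\|f\|_V$. Then (4) holds with $N^{-1}$ in place of $N^{-1/2}$, and (5) becomes
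$$
\Big|\mathbb E\big[\mathrm e^{\mathrm iu\widehat\Pi_Nf}\big]-(\Pi\varphi_N)^N\Big|\le\mathbb E\Big[2\wedge\big(c\,\beta^{k_N}\bar V_N\big)\Big]\longrightarrow0.
$$
Since $\Pi|f|<\infty$, dominated convergence gives $N(\Pi\varphi_N-1)\to\mathrm iu\,\Pi f$, so that $(\Pi\varphi_N)^N\to\mathrm e^{\mathrm iu\Pi f}$. Thus $\widehat\Pi_Nf$ converges in distribution to the constant $\Pi f$, and hence in probability. $\square$
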